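# Counting Clusters with Deep Modularity Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Modularity Networks (DMoN) cluster a graph by optimizing soft modularity together with a collapse regularizer. Their output width $k$ is described as the *maximum* number of clusters. Can the loss choose far fewer when the graph calls for it?

It cannot, and we determine how far down it can go. On every graph, every minimizer of the DMoN loss uses more than $(65-12\sqrt{29})\,k\approx0.378\,k$ clusters, and this constant is best possible. For $k=16$ the least possible number is eight. Both facts follow from a sharp trade-off between modularity and the number of clusters used. The planted partition model attains the whole trade-off. This gives the exact consistency threshold of DMoN in that model when $k$ exceeds the true number $K$ of communities, and at the threshold the number of clusters jumps from $K$ to $k$. We also prove limits on what can be repaired by reweighting or replacing the regularizer.

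## 1 Introduction

The number of communities in a graph is rarely known in advance. Classical modularity maximization (Newman, 2006) leaves the choice to the objective. A neural clustering method has a fixed number $k$ of outputs, so it can make the same choice only by leaving some outputs unused.

DMoN (Tsitsulin et al., 2023) is used in this way. Its experiments fix a maximum of 16 clusters, including on datasets with three, five, six and seven classes. Its consistency theorem, however, takes $k$ equal to the true number of classes. The difference matters because the collapse regularizer charges for every unused output, while modularity charges for splitting a community to fill one.

In this work, we ask how many outputs an optimal solution can leave unused. Our contributions are:

- A lower bound on the number of clusters that holds on every graph, with versions for hard partitions, softmax networks and stationary points.
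- A matching converse for every number of clusters and every regularization weight, obtained from an all-or-nothing transition in the planted partition model.
- Three obstructions to tuning the regularizer. One applies to every regularizer that does not depend on the graph.

## 2 Related Work

**Neural clustering objectives** usually add a balancing term to a graph objective (Bianchi et al., 2020; Tsitsulin et al., 2023). The work closest to our question is by Blöcker et al. (2024). They found experimentally that DMoN and related methods report too many communities when $k$ is large, often as many as are allowed. We know of no earlier theorem that determines when this must happen.

**Consistency of modularity** was established by Bickel and Chen (2009) and Zhao et al. (2012). We use their method of passing to a limit that depends only on the confusion matrix. Bhamidi et al. (2026) analyze this limit in detail for $k=K$. They show that partitions merging two communities create an overlap gap, which disappears under a balance constraint. We treat $k>K$, where balance conflicts with the planted partition.

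**Merging and splitting.** Lancichinetti and Fortunato (2011) showed that a resolution parameter may be unable to prevent both errors when community sizes vary widely. Our obstructions arise already for equal sizes. Dinh and Thai (2013) bound the modularity lost when clusters are merged at random. Our first proof applies this averaging idea to splitting.

## 3 Preliminaries

### 3.1 The DMoN Loss

Let $G$ be a simple graph with $n$ nodes, $m\ge1$ edges, adjacency matrix $A$ and degree vector $d$. Write $\bar d=2m/n$, $\Delta=\max_i d_i$ and $B=A-dd^\top/2m$. Vector norms are Euclidean.

An *assignment* is a nonnegative $n\times k$ matrix $C$ with unit row sums. It is *hard* if its entries are 0 or 1. Its cluster sizes and volumes are $p=C^\top\mathbf 1/n$ and $v=C^\top d/2m$. Its modularity and loss are
$$
\mathcal Q(C)=\frac{\operatorname{Tr}(C^\top BC)}{2m}=\frac{\operatorname{Tr}(C^\top AC)}{2m}-\|v\|^2,\qquad
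\mathcal L(C)=-\mathcal Q(C)+\lambda\big(\sqrt k\,\|p\|-1\big).
$$
DMoN has $\lambda=1$, and we allow any $\lambda>0$.

We say that $C$ *uses* cluster $j$ if $p_j>0$. If $C$ uses $K$ clusters, Cauchy–Schwarz gives
$$
\|p\|^2\ge 1/K,\qquad \mathcal Q(C)\le 1-1/K. \tag{1}
$$
A *minimizer* is a global minimizer over all assignments, unless stated otherwise. An assignment is *stationary* if no feasible direction has a negative derivative. The *readout* of $C$ labels each node by a largest entry of its row.

### 3.2 The Threshold Function

For $r\ge1$ and $t=\lfloor r\rfloor$, define
$$
h(r)=\frac{2t+1-r}{t(t+1)},\qquad \psi(r)=\frac{\sqrt r}{1+\sqrt{h(r)}}.
$$
The function $h$ interpolates $1/r$ linearly between consecutive integers, and
$$
1\le r\,h(r)\le\frac{(2t+1)^2}{4t(t+1)}\le\frac98. \tag{2}
$$
The function $\psi$ is continuous and strictly increasing, with $\psi(1)=1/2$. On $[2,3]$ we have $h=(5-r)/6$, and the equation $\psi(r)=1$ becomes $7r-12\sqrt r+1=0$. Hence
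$$
\psi(r)=1\iff 1/r=65-12\sqrt{29}. \tag{3}
$$
From now on $K<k$, $r=k/K$, $t=\lfloor r\rfloor$ and $h=h(r)<1$.

### 3.3 The Planted Partition Model

Fix $2\le K<k$ and $\alpha>\beta\ge0$. Divide the nodes into $K$ blocks of sizes $n/K+o(n)$. Edges appear independently, with probability $\alpha\rho_n$ inside blocks and $\beta\rho_n$ between them. We assume $\rho_n\to0$ and $n\rho_n\to\infty$. Some statements also need
$$
n\rho_n/\log n\to\infty. \tag{D}
$$
The *signal* and the limiting modularity of the planted partition are
$$
s=\frac{\alpha-\beta}{\alpha+(K-1)\beta}\in(0,1],\qquad q=s\Big(1-\frac1K\Big).
$$
A *planted assignment* is a hard assignment that gives each block its own cluster. We write w.h.p. for "with probability tending to one".

## 4 Counting the Clusters

We proceed in three steps.

1. On every graph, a minimizer using only $K$ clusters must have modularity at least $\lambda\psi(k/K)$ (Section 4.1).
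2. In the planted partition model, any larger modularity suffices. With any smaller modularity, all $k$ clusters are used (Sections 4.2 and 4.3).
3. Changing the regularizer to avoid this effect introduces other failures (Section 4.4).

### 4.1 A Bound for Every Graph

A *refinement* of $C$ replaces each used column $C_{\cdot j}$ by $t_j\ge1$ copies of $C_{\cdot j}/t_j$, where $\sum_jt_j=k$. Our first theorem says that refining lowers the loss unless the modularity is large.

**Theorem 1.** *On any graph, an assignment $C$ that uses $K<k$ clusters has a refinement $C'$ with*
$$
\mathcal L(C)-\mathcal L(C')\ge(1-h)\big(\lambda\psi(r)-\mathcal Q(C)\big).
$$
*If $C$ is a minimizer, it therefore satisfies $\mathcal Q(C)\ge\lambda\psi(k/K)$. For $\lambda=1$, every minimizer uses more than $(65-12\sqrt{29})k$ clusters, and a minimizer of modularity at most $1/2$ uses all $k$.*

**Proof.** Choose $k-tK$ of the used columns uniformly at random. Set $t_j=t+1$ for these and $t_j=t$ for the others. For every used $j$,
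$$
\mathbb E\,\frac1{t_j}=\frac{t+1-r}{t}+\frac{r-t}{t+1}=h.
$$
Refining divides the contribution of column $j$ to both $\mathcal Q$ and $\|p\|^2$ by $t_j$. Thus $\mathbb E\,\mathcal Q(C')=h\mathcal Q(C)$, and Jensen's inequality gives $\mathbb E\|p'\|\le\sqrt h\,\|p\|$. By (1),
$$
\mathcal L(C)-\mathbb E\,\mathcal L(C')\ge\lambda(1-\sqrt h)\sqrt r-(1-h)\mathcal Q(C)=(1-h)\big(\lambda\psi(r)-\mathcal Q(C)\big).
$$
Some refinement is at least as good as the average. The last claims follow from $\mathcal Q<1$, (3) and $\psi(r)>1/2$. ∎

A softmax never outputs an empty cluster, so we also need a version for nearly empty ones. Put
$$
\Gamma=(1-h)\big(\lambda\psi(r)-1+1/K\big).
$$

**Corollary 2.** *The following hold on every graph.*

*(a) Let $C=\operatorname{softmax}(ZW+\mathbf 1b^\top)$ for arbitrary node representations $Z$. Suppose some $K<k$ clusters have total size and total volume both at least $1-\eta$. Then changing only $W$ and $b$ can lower the loss by at least $\Gamma-(3+\lambda\sqrt k)\eta$.*

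*(b) If a hard assignment uses $K<k$ clusters, some hard assignment has loss lower by at least $\Gamma-\Delta/2m-\lambda k/2n$.*

**Proof.** (a) Let $\eta_i$ be the mass of row $i$ outside the $K$ clusters. Delete this mass and renormalize each row, obtaining $\tilde C$. Rows satisfy $\langle C_i,C_l\rangle\le\langle\tilde C_i,\tilde C_l\rangle+\eta_i$, so $\operatorname{Tr}(C^\top AC)/2m$ falls by at most $\sum_id_i\eta_i/2m\le\eta$. Also $\|\tilde v\|^2\le\|v\|^2+2\eta$ and $\|\tilde p\|\le\|p\|+\eta$. Therefore
$$
\mathcal L(\tilde C)\le\mathcal L(C)+(3+\lambda\sqrt k)\eta .
$$
Apply Theorem 1 and (1) to $\tilde C$. To realize the refinement, repeat each retained logit $t_j$ times and subtract $\log t_j$ from its bias.

(b) Draw a label for each node independently from its row of the refinement in Theorem 1. Since $A$ has zero diagonal, this preserves $\operatorname{Tr}(C'^\top AC')$ in expectation. The expected increase of $\|v'\|^2$ is at most $\sum_id_i^2/4m^2\le\Delta/2m$. That of $\|p'\|^2$ is at most $1/n$. As $\|p'\|\ge1/\sqrt k$, the expected increase of $\|p'\|$ is at most $\sqrt k/2n$. ∎

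A related bound needs only stationarity, and it improves when the degrees are heterogeneous.

**Proposition 3.** *Suppose a stationary assignment uses $K<k$ clusters and has modularity $\mathcal Q$. Then $\mathcal Q>0$, the graph has no isolated nodes, and*
$$
K\ge\frac{\lambda^2k}{4\mathcal Q}\max\Big\{\frac1{\mathcal Q},\,\omega\Big\},\qquad\text{where }\ \omega=\frac1n\sum_i\frac{\bar d}{d_i}.
$$
*For $\lambda=1$, every stationary assignment thus uses more than $k/4$ clusters, and it uses all $k$ if $\omega\ge4$.*

**Proof.** The gradient is
$$
n\,\partial_{ij}\mathcal L=-\frac2{\bar d}(BC)_{ij}+\lambda\sqrt k\,\frac{p_j}{\|p\|}. \tag{4}
$$
It vanishes on an unused column. By stationarity, it is nonpositive wherever $C_{ij}>0$. Multiplying by $C_{ij}/n$ and summing gives $\lambda\sqrt k\|p\|\le2\mathcal Q$. With (1), this is the first bound.

Since $(BC)_{ij}\le d_i$, we also have $0<\lambda\sqrt k\,p_j/\|p\|\le2d_i/\bar d$ wherever $C_{ij}>0$. Hence
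$$
K=\sum_{i,j:\,C_{ij}>0}\frac{C_{ij}}{np_j}\ge\frac{\lambda\sqrt k\,\omega}{2\|p\|}\ge\frac{\lambda^2k\,\omega}{4\mathcal Q}.\qquad∎
$$

### 4.2 The Limiting Problem

Theorem 1 tests only refinements. When $K$ does not divide $k$, clusters that mix several communities can be better balanced than any refinement. We show that, up to the threshold, this gain never pays for the modularity lost.

The *confusion matrix* $P(C)$ is the $K\times k$ matrix whose row $a$ averages the rows of $C$ over block $a$. For any nonnegative $K\times k$ matrix $P$ with unit row sums, put
$$
c=P^\top\mathbf 1,\qquad u=\|P\|_F^2/K,\qquad y=\|c\|^2/K.
$$
Then $u\le\min\{1,y\}$ and $y\ge1/r$. The difference $y-u$ measures mixing: it vanishes exactly when no column has two nonzero entries.

**Lemma 4.** *Every such matrix satisfies $y-u\ge\frac t3(h-y)$.*

**Proof.** Put $w=1/(t+1)$, $\delta=w/t$ and $g(z)=(z-w)(z-1/t)$. Since $\sum_jc_j=K$, expanding gives $\sum_jg(c_j)=K(y-h)$.

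Give each column an *owner*, a row holding its largest entry, and let $\mu_j=c_j-\max_aP_{aj}$. As $\sum_aP_{aj}^2\le c_j\max_aP_{aj}$,
$$
K(y-u)\ge\sum_jc_j\mu_j. \tag{5}
$$
Let $I$ be the set of rows owning at least $t+1$ columns, and let $J$ be the set of columns they own. Put $E=\sum_{j\in J}c_j-|I|$. The owners' entries in $J$ total at most $|I|$, so $E\le\sum_{j\in J}\mu_j$. From $|J|\ge(t+1)|I|$ and $k-|J|\le t(K-|I|)$ we get
$$
\sum_{j\in J}(c_j-w)\le E,\qquad\sum_{j\notin J}(c_j-1/t)\ge-E.
$$
Use $g(z)=(z-w)^2-\delta(z-w)$ on $J$ and $g(z)\ge\delta(z-1/t)$ off $J$. This yields
$$
K(y-h)\ge\sum_{j\in J}\big[(c_j-w)^2-2\delta\mu_j\big].
$$
Adding $3/t$ times (5),
$$
K(y-h)+\frac{3K}t(y-u)\ge\sum_{j\in J}\Big[(c_j-w)^2+\frac{\mu_j}t(3c_j-2w)\Big].
$$
A summand is nonnegative if $3c_j\ge2w$. Otherwise $\mu_j/t\le c_j$ shows that it is at least $(c_j-w)^2+c_j(3c_j-2w)=(2c_j-w)^2$. ∎

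We will see that the loss converges to
$$
\ell(P)=-s\Big(u-\frac yK\Big)+\lambda(\sqrt{ry}-1)=\varphi(y)+s(y-u), \tag{6}
$$
where $\varphi(y)=\lambda(\sqrt{ry}-1)-qy$ is strictly concave.

Call $P$ *planted* if its rows are distinct standard basis vectors. Call it an *even split* if each column has exactly one nonzero entry and each row is uniform on $t$ or $t+1$ columns. Define
$$
\lambda_c=\frac q{\psi(r)},\qquad\lambda_1=\begin{cases}\infty&\text{if $K$ divides $k$},\\ (2q+2st/3)/r&\text{otherwise.}\end{cases}
$$
We have $\lambda_c<\lambda_1$. Indeed, (2) and $\sqrt r\le1+t/2$ give $r\lambda_c=q(\sqrt r+\sqrt{rh})<2q+2qt/3$, and $q\le s$.

**Lemma 5.** *If $\lambda<\lambda_c$, the minimizers of $\ell$ are the planted matrices. If $\lambda_c<\lambda\le\lambda_1$, they are the even splits. For every $\lambda>\lambda_c$, no minimizer has a zero column.*

**Proof.** The planted matrices are exactly those with $u=y=1$. Even splits have $u=y=h$. Conversely, suppose $u=y$. The rows then have disjoint supports, of sizes $t_a$ with $\sum_at_a\le k$, and
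$$
u\ge\frac1K\sum_a\frac1{t_a}\ge\frac1K\sum_a\frac{2t+1-t_a}{t(t+1)}\ge h.
$$
The middle inequality amounts to $(t_a-t)(t_a-t-1)\ge0$. Equality throughout forces an even split.

The two candidates have losses $\varphi(1)$ and $\varphi(h)$, and
$$
\varphi(1)-\varphi(h)=(1-h)\big(\lambda\psi(r)-q\big).
$$
For $\lambda\le\lambda_1$, every other matrix is worse than one of them:

- If $y>1$, then $u\le1$ and the first form of (6) give $\ell(P)>\varphi(1)$. This case holds for all $\lambda$.
- If $h\le y\le1$, strict concavity gives $\ell(P)\ge\varphi(y)\ge\min\{\varphi(h),\varphi(1)\}$. Equality requires $u=y\in\{h,1\}$.
- If $y<h$, then $K$ does not divide $k$. Lemma 4 and $\sqrt h+\sqrt y>2/\sqrt r$ give
$$
\ell(P)-\varphi(h)\ge(h-y)\Big[q+\frac{st}3-\frac{\lambda\sqrt r}{\sqrt h+\sqrt y}\Big]>(h-y)\Big[q+\frac{st}3-\frac{\lambda r}2\Big]\ge0.
$$

This proves the first two claims.

Now let $\lambda>\lambda_c$, and suppose column $j$ of a minimizer $P$ is zero. The first case gives $y\le1$. The derivative of $\ell$ along $(1-\tau)P+\tau\mathbf 1e_j^\top$ at $\tau=0$ is nonnegative, so
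$$
0\le2s(u-y/K)-\lambda\sqrt{ry}\le2qy-\lambda\sqrt{ry}=-2y\,\varphi'(y).
$$
By concavity, $\varphi$ is nonincreasing on $[y,1]$. Thus $\ell(P)\ge\varphi(1)>\varphi(h)$, a contradiction. ∎

### 4.3 The Sharp Threshold

Two lemmas transfer the limit to random graphs. The first also shows that the extra clusters are visible in the readout.

**Lemma 6.** *In the planted partition model, w.h.p. $\mathcal L(C)=\ell(P(C))+o(1)$ uniformly over all assignments. Moreover, every local minimizer of $\mathcal L$ has only $o(n)$ rows that are not hard.*

**Proof.** For fixed $x,z\in\{0,1\}^n$ and $0<\varepsilon<1$, Bernstein's inequality gives
$$
\Pr\big(|x^\top(A-\mathbb EA)z|>\varepsilon n^2\rho_n\big)\le2e^{-\Omega(\varepsilon^2n^2\rho_n)}.
$$
Since $n\rho_n\to\infty$, we may take a union bound over the $4^n$ pairs. Bilinearity extends the estimate to $[0,1]^n$. Write $\bar x_a$ for block averages and $\bar x$ for the overall average. We obtain, uniformly,
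$$
\frac{x^\top Az}{2m}=\frac sK\sum_a\bar x_a\bar z_a+(1-s)\bar x\bar z+o(1). \tag{7}
$$
Taking $z=\mathbf 1$ shows that $v=p+o(1)=c/K+o(1)$. Applying (7) to each column of $C$ then gives (6).

Let $C$ be a local minimizer. Fix $j\ne l$ and let $F=\{i:C_{ij}>0,\ C_{il}>0\}$. Take $x$ supported on $F$ and orthogonal to $\mathbf 1$ and $d$. For small $|\tau|$, adding $\tau x(e_j-e_l)^\top$ to $C$ is feasible and changes neither $p$ nor $v$. The loss is then quadratic in $\tau$, with leading coefficient $-x^\top Ax/m$. Hence $x^\top Ax\le0$.

It follows that the principal submatrix $A_F$ has at most two positive eigenvalues, each at most $\Delta$. Its trace is zero, so its negative eigenvalues sum to at least $-2\Delta$. Therefore
$$
\mathbf 1_F^\top A\mathbf 1_F=\operatorname{Tr}(A_F^2)\le6\Delta^2 .
$$
W.h.p. $\Delta=O(n\rho_n+\log n)$, so $\Delta^2=o(m)$. By (7), $(|F|/n)^2\le\mathbf 1_F^\top A\mathbf 1_F/2m+o(1)=o(1)$. Sum over the pairs $j,l$. ∎

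**Lemma 7.** *Assume (D). Let $C^\circ$ be a hard assignment that is constant on blocks, with $c_j$ blocks in cluster $j$. Put*
$$
\gamma(c)=2s\Big(1-\frac{c_{\max}}K\Big)-\lambda\sqrt k\,\frac{c_{\max}}{\|c\|}.
$$
*If $\gamma(c)<0$, then w.h.p. $C^\circ$ is not stationary. If $\gamma(c)>0$, there is a constant $\varepsilon_0>0$ such that w.h.p. $\mathcal L(C)>\mathcal L(C^\circ)$ whenever $0<\frac1{2n}\sum_{ij}|C_{ij}-C^\circ_{ij}|\le\varepsilon_0$.*

**Proof.** By Chernoff's bound, w.h.p. every node has $\bar d\,(s+(1-s)/K+o(1))$ neighbors in its own block and $\bar d\,((1-s)/K+o(1))$ in each other block. Hence, uniformly in $i$ and $j$,
$$
n\,\partial_{ij}\mathcal Q(C^\circ)=2s\,(C^\circ_{ij}-p_j)+o(1). \tag{8}
$$
By (4), for a node $i$ in cluster $j$ and any $l\ne j$,
$$
n(\partial_{il}-\partial_{ij})\mathcal L(C^\circ)=2s-\Big(\frac{2s}K+\frac{\lambda\sqrt k}{\|c\|}\Big)(c_j-c_l)+o(1).
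$$
Some cluster is empty because $k>K$. The minimum of this expression is therefore $\gamma(c)+o(1)$, which proves the first claim.

For the second, write $X=C-C^\circ$ and $\sum_{ij}|X_{ij}|=2n\varepsilon$. The regularizer is convex, so
$$
\mathcal L(C)-\mathcal L(C^\circ)\ge(\gamma(c)-o(1))\,\varepsilon-\operatorname{Tr}(X^\top AX)/2m .
$$
We use Theorem 5.2 of Lei and Rinaldo (2015): if edges are independent with probabilities at most $D/n$, where $D\ge\log n$, then w.h.p. $\|A-\mathbb EA\|_{\rm op}=O(\sqrt D)$. Since $\|X\|_F^2\le2n\varepsilon$, it gives
$$
\operatorname{Tr}(X^\top AX)\le O(\sqrt{n\rho_n})\,n\varepsilon+\alpha\rho_n(2n\varepsilon)^2 .
$$
After division by $2m=\Theta(n^2\rho_n)$, this is $o(1)\varepsilon+O(\varepsilon^2)$. ∎

We can now prove that Theorem 1 identifies the exact threshold.

**Theorem 8.** *In the planted partition model with $k>K$, the following hold w.h.p. for every minimizer $\hat C$ of $\mathcal L$, whether over all assignments or over hard ones.*

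*(a) If $q>\lambda\psi(k/K)$, the readout of $\hat C$ agrees with a planted assignment on all but $o(n)$ nodes. Under (D), $\hat C$ is exactly a planted assignment.*

*(b) If $q<\lambda\psi(k/K)$, each of the $k$ labels occurs on $\Omega(n)$ nodes in the readout. If also $\lambda\le\lambda_1$, the confusion matrix of the readout is within $o(1)$ of an even split.*

**Proof.** Every admissible $P$ is within $O(1/n)$ of the confusion matrix of a hard assignment. By Lemma 6 and compactness, $P(\hat C)$ is within $o(1)$ of the set of minimizers of $\ell$. All but $o(n)$ rows of $\hat C$ are hard, so the same holds for the readout.

Lemma 5 now gives the first part of (a). It also gives (b), since column sums are bounded below on a compact set of matrices with no zero column.

Finally, a planted assignment has $\gamma=2q-\lambda\sqrt r$. In case (a) this is positive, because $\lambda\sqrt r<q(1+\sqrt h)<2q$. Under (D), $\hat C$ lies in the neighborhood given by Lemma 7, so it equals the planted assignment. ∎

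**Corollary 9.** *Let $2\le K<k$ and $\lambda\psi(k/K)<q\le1-1/K$. There are graphs whose minimizers all use exactly $K$ clusters and have modularity arbitrarily close to $q$. For $\lambda=1$, the least number of clusters used by a minimizer on any graph is $(65-12\sqrt{29})k+O(1)$.*

**Proof.** Apply Theorem 8(a) under (D) with $s=q/(1-1/K)$. For the second claim, $\psi$ has positive derivative at the root in (3). Hence $\psi(k/K)<1-1/K$ for $K=\lceil(65-12\sqrt{29})k\rceil+M$, with $M$ a large constant and $k$ large. Theorem 1 gives the lower bound. ∎

### 4.4 Tuning the Regularizer

Theorem 8 suggests lowering $\lambda$. But the regularizer is there to remove collapsed local minima, and a small weight no longer does so. Call a hard assignment a *merger* if it is constant on blocks and puts two blocks in one cluster.

**Theorem 10.** *Assume (D). Let $e\in\{0,1\}$ be the parity of $K$, and put*
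$$
\lambda_0=s\Big(1-\frac2K\Big)\sqrt{\frac{2K-e}k}.
$$
*If $\lambda>\lambda_0$, then w.h.p. no merger is stationary. If $\lambda<\lambda_0$, then w.h.p. some merger is a strict local minimizer.*

*The interval $(\lambda_0,\lambda_c)$ of weights that remove mergers and preserve consistency is nonempty whenever $k/K\le60\sqrt2-79\approx5.85$. For any fixed larger ratio, $\lambda_0>\lambda_c$ once $K$ is large.*

**Proof.** By Lemma 7, the threshold for $\lambda\sqrt k$ is the maximum over mergers of $2s(1-c_{\max}/K)\|c\|/c_{\max}$.

If $c_{\max}=2$, the largest value of $\|c\|^2$ is $2K-e$, which gives $\lambda_0\sqrt k$. If $c_{\max}\ge3$, then $\|c\|^2\le Kc_{\max}$ bounds the expression by $s(1-3/K)\sqrt{4K/3}$, which is smaller.

The inequality $\lambda_0<\lambda_c$ reads
$$
\frac{K-2}{K-1}\sqrt{2-\frac eK}<1+\sqrt h .
$$
The left side is below $\sqrt2$ and tends to it. The right side decreases in $r$. It equals $\sqrt2$ when $h=(11-r)/30=3-2\sqrt2$, that is, when $r=60\sqrt2-79$. ∎

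Theorem 10 allows the weight to depend on $K$. If $K$ is uncertain by a factor of two, the conflict affects every regularizer that does not see the graph.

**Theorem 11.** *Let $k>2K$. Let $G$ be a planted partition graph with $K$ blocks and signal $s$. Let $G'$ have the $2K$ blocks obtained by halving these, and signal $s'>s$. Assume (D) for both. Let $R_n$ be any real function of the assignment alone.*

*Suppose a planted assignment $C^\circ$ of $G$ is a local minimizer of $-\mathcal Q_G+R_n$ with probability bounded away from zero. Then w.h.p. $C^\circ$, which is a merger for $G'$, is a strict local minimizer of $-\mathcal Q_{G'}+R_n$.*

**Proof.** For each large $n$, fix a realization of $G$ on which both the hypothesis and (8) hold. Put $f=\mathcal Q_G-\mathcal Q_{G'}$. W.h.p. (8) also holds for $G'$. Then, for every node $i$ in cluster $j$ and every $l\ne j$,
$$
n(\partial_{il}-\partial_{ij})f(C^\circ)\ge2(s'-s)(1-1/K)-o(1)>0 .
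$$
So $C^\circ$ is a strict local minimizer of $f$. It remains to note that $-\mathcal Q_{G'}+R_n=(-\mathcal Q_G+R_n)+f$. ∎

Finally, the planted partition may be optimal and still be out of reach of descent.

**Theorem 12.** *In the planted partition model, suppose $\lambda k>4qK$. There is a constant $\zeta>0$ such that w.h.p. the following holds. If a continuous path of assignments starts with $\sqrt k\|p\|\le2$ and satisfies $\mathcal L\le\zeta$ throughout, then everywhere on the path*
$$
1/\|p\|^2\ge k-3qK/\lambda .
$$

**Proof.** Put $x=4qK/(\lambda k)\in(0,1)$ and $z=\sqrt k\|p\|$. By Lemma 6 and (6), $\mathcal L\ge\lambda f(z)-o(1)$ uniformly, where $f(z)=z-1-xz^2/4$.

Let $z_0=(1-3x/4)^{-1/2}\in(1,2)$. Then $f(z_0)=(z_0-1)(2-z_0)/3>0$ and $f(2)=1-x>0$. Take $\zeta=\frac\lambda2\min\{f(z_0),f(2)\}$. By concavity, w.h.p. every assignment with $z\in[z_0,2]$ has loss above $\zeta$. The path therefore keeps $z<z_0$, and $k/z_0^2=k-3qK/\lambda$. ∎

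The quantity $1/\|p\|^2$ is the effective number of clusters. The uniform assignment has $\mathcal L=0$ and $\sqrt k\|p\|=1$, so the theorem covers gradient flow of any network, with any features, whose initial output is close enough to uniform. For $k>9K$, (2) gives $4qK/k<\lambda_c$. For weights between these two values, the loss is consistent, but no such flow approaches a planted assignment.

## 5 Consequences for the Benchmarks

We evaluate the formulas at the setting of Tsitsulin et al. (2023), $k=16$ and $\lambda=1$. No networks were trained for this section.

| Clusters used, $K$ | 4 | 6 | 7 | 8 | 9 | 10 | 12 | 15 |
|---|---|---|---|---|---|---|---|---|
| Modularity needed, $\psi(16/K)$ | 1.333 | 1.006 | 0.904 | 0.828 | 0.748 | 0.689 | 0.604 | 0.521 |
| Modularity available, $1-1/K$ | 0.750 | 0.833 | 0.857 | 0.875 | 0.889 | 0.900 | 0.917 | 0.933 |
| Optimal on some graph | no | no | no | yes | yes | yes | yes | yes |

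**Real-world data.** Cora, Citeseer, Coauthor Phys and Pubmed have seven, six, five and three classes. No choice of edges could make their class partitions minimize the loss. By Proposition 3 and (1), a stationary assignment uses at least six clusters, so the last two could not even be stationary.

**Four communities.** Here $\Gamma=7/16$. By Corollary 2(a), a network with an optimal last layer puts at least $1/16$ of its size or of its volume outside any four clusters. In the planted partition model, every minimizer cuts each of the four blocks into asymptotically equal quarters, however strong the signal. Its mutual information with the truth, normalized by the mean of the two entropies, tends to $2/3$.

**Scope.** These statements concern the loss and do not contradict the reported experiments. An encoder that cannot distinguish nodes within a community may spread the community over nearly tied outputs, and its readout can then have fewer labels. Lemma 6 rules this out only for unrestricted assignments in the planted partition model. We leave open the boundary case $q=\lambda\psi(k/K)$ and the exact shape of the split for $\lambda>\lambda_1$.

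## 6 Conclusion

We studied how many of its $k$ clusters DMoN uses. A minimizer with $K<k$ clusters needs modularity at least $\lambda\psi(k/K)$ on every graph, and planted partitions show that this requirement is exact. At the standard weight, choosing $k$ therefore sets a minimum of about $0.378\,k$ clusters as well as a maximum of $k$. Theorem 11 suggests that a regularizer which removes collapsed solutions while leaving the number of clusters free should depend on the graph.
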